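# Exact Duality for Radar STAP Code Design: Five Constraints for One Code, r(r+4) for r Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the design of $r$ complex radar codes with unit total energy, when the objective is quadratic and $m-1$ further quadratic figures of merit must lie in a closed convex set. Semidefinite relaxation is known to be exact for $m\le r(r+2)$. Assuming only that the relaxation is feasible, we prove that a dual problem based on the second largest eigenvalue of the Lagrangian matrix is exact for $m\le r(r+4)$. For every $r$, this dual can fail with one more constraint. For a single code the result allows five constraints. It thus covers space-time adaptive processing (STAP) code design under joint Cramér–Rao bounds on the two Doppler frequencies, for known target amplitude. The dual is not convex: its feasible points are cycles of multipliers on which the dominant eigenvector has a nonzero Chern number.

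**Index Terms**—Duality gap, nonconvex quadratic optimization, rank-constrained semidefinite programming, space-time adaptive processing (STAP), waveform design.

## I. INTRODUCTION

Detection performance, estimation accuracy, and closeness to a reference waveform can all be expressed through Hermitian forms in a radar code. Code design is therefore a nonconvex quadratic problem, usually attacked by relaxing it to a semidefinite program (SDP). The success of this approach depends on the number $m$ of constraints, in which we always count the energy constraint.

In [2], a design with $m=3$ is solved exactly through the decomposition of [3]. In [1], De Maio *et al.* study STAP, where $m=4$. Their Theorems I and II, based on [3] and [4], give an optimal code unless the relaxed solution has rank two and all constraints are active. They bound the Cramér–Rao bound (CRB) of each Doppler frequency as if the other were known, and set the joint CRBs aside as intractable.

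In [5], Ai, Liang, and Yuan give a necessary and sufficient test, under Slater conditions, for tightness with four complex constraints. The test detects a gap but does not measure it. For solutions of rank at most $r$, the bounds of [6]–[8] ensure tightness when $m\le r(r+2)$. Algebraic methods solve quadratic programs with few constraints globally [9], [10], but do not supply a Lagrangian dual without gap.

In this paper, we construct a dual that remains exact beyond the range of the SDP. For problems with a feasible relaxation, we prove the following.

- The dual is exact for $m\le r(r+4)$ (Theorem I). The guaranteed range grows from 3 to 5 constraints for one code, and from 8 to 12 for two. The problem of [1] and its joint-CRB version are special cases.
- For this dual, the number $r(r+4)$ is sharp for every $r$ (Theorem II).
- In the same range, an approximately optimal design can be sought in a subspace whose dimension is bounded independently of the code length. The comparison is with designs that meet the constraints with a margin (Theorem III).

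Several ideas come from earlier work. Yuan [11] showed that, with two real constraints, the Lagrangian Hessian at an optimum may be taken to have at most one eigenvalue of the wrong sign. Topological arguments were used for rank bounds in [12], and eigenvector bundles for numerical ranges in [13]. Our use of the Leray spectral sequence follows Agrachev and Lerario [14], who study real quadratic inequalities and indicate a Hermitian version with Chern classes. For one code and polyhedral constraints, theirs is the closest framework. Blekherman and Dunbar [15] derive from it infeasibility certificates for three real forms. To our knowledge, these works contain neither the dual below nor the threshold $r(r+4)$, which we obtain by stratifying the primal feasible set by rank.

Section II states the problem. Section III presents the dual and the main theorems. Section IV analyzes an example and the subspace reduction, and Section V concludes. Proofs are in the Appendix.

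### A. Notation

The conjugate transpose is $(\cdot)^\dagger$, $j=\sqrt{-1}$, and $e_k$ is the $k$th coordinate vector. A Hermitian matrix $A$ has eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $A|_F$ is its compression to a subspace $F$. We set

$$S_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad S_2=\begin{pmatrix}0&-j\\j&0\end{pmatrix},\quad S_3=\begin{pmatrix}-1&0\\0&1\end{pmatrix}.$$

The space of complex lines $[x]$ in $F$ is $\mathbb P(F)$, and $\mathbb P=\mathbb P(\mathbb C^N)$. The symbols $H^k$ and $H_c^k$ denote sheaf cohomology with rational coefficients, the latter with compact supports. On manifolds, $H^k$ agrees with singular cohomology. The standard generator of $H^2(\mathbb P)$ is $h$. Thus $H^*(\mathbb P(F))$ has the basis $1,h,\dots,h^{\dim F-1}$.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [1]. A unit-norm code $c\in\mathbb C^N$, $N\ge2$, produces the space-time steering vector $Pc$, where $P=\mathrm{Diag}(p_t)\otimes p_s$. The temporal steering vector $p_t$ has entries $e^{j2\pi kf_t}/\sqrt N$, $k=0,\dots,N-1$. The spatial one, $p_s$, depends likewise on $f_s$.

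Let $M\succ0$ be the inverse covariance of the Gaussian disturbance, and put $P_t=\partial P/\partial f_t$ and $P_s=\partial P/\partial f_s$. Define

$$R=P^\dagger MP,\quad R_t=P_t^\dagger MP_t,\quad R_s=P_s^\dagger MP_s,\quad R_{ts}=\tfrac12(P_t^\dagger MP_s+P_s^\dagger MP_t).$$

For a target of amplitude $\alpha$, the output signal-to-interference-plus-noise ratio is $|\alpha|^2c^\dagger Rc$. If $\alpha$ is known, the Fisher information for $(f_t,f_s)$ is $2|\alpha|^2J$, where

$$J=\begin{pmatrix}c^\dagger R_tc&c^\dagger R_{ts}c\\ c^\dagger R_{ts}c&c^\dagger R_sc\end{pmatrix}.$$

The problem of [1] is to maximize $c^\dagger Rc$ subject to $J(1,1)\ge\delta_t$, $J(2,2)\ge\delta_s$, and similarity to a unit-norm code $c_0$. After a phase rotation, the last condition becomes $|c_0^\dagger c|^2\ge\delta_\epsilon$ [1, Lemma II].

If both frequencies are unknown, the accuracy requirements are instead $J\succ0$, $J^{-1}(1,1)\le1/\delta_t$, and $J^{-1}(2,2)\le1/\delta_s$, with $\delta_t,\delta_s>0$. By Schur complements, these are equivalent to

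$$J\succeq\delta_te_1e_1^T,\qquad J\succeq\delta_se_2e_2^T.\tag{1}$$

Together with similarity, (1) is a convex condition on the values of four Hermitian forms.

Both designs are instances of

$$\mathrm{QP}_r\ \begin{cases}\text{maximize}&\operatorname{tr}(RC)\\ \text{subject to}&\operatorname{tr}C=1,\quad C\succeq0\\ &\mathcal B(C):=\big(\operatorname{tr}(B_iC)\big)_{i=1}^{m-1}\in\mathcal Q\\ &\operatorname{rank}C\le r.\end{cases}$$

From now on, $R,B_1,\dots,B_{m-1}$ are arbitrary Hermitian matrices, $\mathcal Q\subseteq\mathbb R^{m-1}$ is closed and convex, and $r\ge1$. The problem of [1] has $(r,m)=(1,4)$, and the joint design has $(r,m)=(1,5)$. For $r>1$, the factorization $C=\sum_{l=1}^rc_lc_l^\dagger$ describes $r$ codes whose figures of merit are summed.

Let $v_r$ be the optimal value, with $v_r=-\infty$ if $\mathrm{QP}_r$ is infeasible. Deleting the rank constraint gives the relaxed problem RP. We assume that RP is feasible and denote its value by $\bar v$. Strict feasibility is not needed.

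## III. SOLUTION TO THE OPTIMIZATION PROBLEM

The multipliers are the affine inequalities valid on $\mathcal Q$. They form the convex cone

$$\mathcal Y=\Big\{y\in\mathbb R^m:\ y_0+\sum_{i=1}^{m-1}y_ib_i\ge0\ \text{ for all }b\in\mathcal Q\Big\}.$$

The Lagrangian matrix $L(y)=R+y_0I+\sum_{i\ge1}y_iB_i$ satisfies

$$\operatorname{tr}(L(y)C)\ge\operatorname{tr}(RC)\tag{2}$$

for $y\in\mathcal Y$ and $C$ feasible for RP. We need ordinary convex duality in the following form.

*Lemma I:* Let $F\ne\{0\}$ be a subspace and $t\in\mathbb R$. Suppose that no feasible point of RP has range in $F$ and objective value at least $t$. Then $\lambda_1(L(y)|_F)<t$ for some $y\in\mathcal Y$. In particular, $\bar v=\inf_{y\in\mathcal Y}\lambda_1(L(y))$.

*Proof:* See Appendix A.

To improve on this bound, we replace one multiplier by a closed family of them. Let $\mathcal Y^\circ$ be the set of $y\in\mathcal Y$ for which $\lambda_1(L(y))$ is simple, and let $w(y)$ be a corresponding unit eigenvector. The map $[w]:\mathcal Y^\circ\to\mathbb P$ is continuous.

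For a singular $2r$-cycle $\Sigma$ in $\mathcal Y^\circ$ with integer coefficients, define the Chern number

$$\deg\Sigma=\langle h^r,[w]_*\Sigma\rangle .$$

We call $\Sigma$ *twisted* if $\deg\Sigma\ne0$, and write $|\Sigma|$ for its compact support. The dual value is

$$d_r=\min\Big\{\bar v,\ \inf_{\Sigma\text{ twisted}}\ \max_{y\in|\Sigma|}\lambda_2(L(y))\Big\},\tag{3}$$

where $\inf\emptyset=+\infty$. The next lemma explains the definition: somewhere on a twisted cycle, the dominant eigenvector is orthogonal to any $r$ given codes.

*Lemma II:*

1. If a subspace $K$ of codimension at most $r$ contains no $w(y)$ with $y\in|\Sigma|$, then $\deg\Sigma=0$.
2. Two continuous maps into $\mathbb P$ whose values are nowhere orthogonal are homotopic.
3. If $y\in\mathcal Y$, $C\succeq0$, $\operatorname{tr}C=1$, and $\operatorname{tr}(L(y)C)>\lambda_2(L(y))$, then $y\in\mathcal Y^\circ$ and $Cw(y)\ne0$.

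*Proof:* See Appendix B.

We also use two known results.

**Proposition I:** Every extreme point of a set of Hermitian positive semidefinite matrices defined by $m$ real linear equations satisfies $(\operatorname{rank}C)^2\le m$.

*Proof:* See [6], [7], and [8] for the complex case.

By fixing $\mathcal B(C)$ at its value at an optimum, we see that RP has an optimal solution obeying this bound. Hence $v_r=\bar v$ for $m\le r(r+2)$.

**Proposition II:** Let $X$ and $Y$ be locally compact metrizable spaces.

1. If $X$ is compact and $A\subseteq X$ is closed, the sequence $H^k(X)\to H^k(A)\to H_c^{k+1}(X\setminus A)$ is exact. A class in $H^k(X)$ that vanishes on $A$ vanishes on an open neighborhood of $A$.
2. A continuous map $f:X\to Y$ has a Leray spectral sequence $H_c^a(Y;\mathcal H^b)\Rightarrow H_c^{a+b}(X)$, where the sheaf $\mathcal H^b$ has stalk $H_c^b(f^{-1}(y))$ at $y$.
3. If $X$ is compact and all fibers of $f$ are nonempty and contractible, then $H^*(Y)\cong H^*(X)$ (Vietoris–Begle theorem).

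*Proof:* See [16, Chs. II and IV].

The dimension count behind Proposition I has a cohomological counterpart.

*Lemma III:* Let $t\le\bar v$. Let $\mathcal S$ be the set of feasible points of RP with objective value at least $t$, and let $\mathcal S_s=\{C\in\mathcal S:\operatorname{rank}C\le s\}$. Then

$$H^k(\mathcal S_s)=0\qquad\text{for }1\le k\le(s+1)^2-m-2 .$$

*Proof:* See Appendix C.

We can now state the main results.

**Theorem I:** Suppose that RP is feasible. Then $v_r\le d_r\le\bar v$ for every $m$. If $m\le r(r+4)$, then

$$v_r=d_r .$$

*Proof:* See Appendix D.

**Theorem II:** For every $r\ge1$, there is an instance with $m=r(r+4)+1$ and $v_r<d_r=\bar v$. It can be chosen with $N=r+2$, $R\succ0$, $\mathcal Q=\mathbb R_+^{m-1}$, and a strictly feasible single code.

*Proof:* See Appendix E.

Theorem II concerns the general class $\mathrm{QP}_r$. Its matrices are not required to come from the STAP model.

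For one code, the Chern number reduces to the winding number of an affine map obtained from the relaxation. Let $m\le5$. By Proposition I, RP has an optimal solution $\bar C$ of rank at most two, so there are two cases.

**Case 1:** $\operatorname{rank}\bar C=1$. Then $\bar C$ gives an optimal code, and $v_1=\bar v$.

**Case 2:** $\operatorname{rank}\bar C=2$. Let the columns of $V$ be an orthonormal basis of its range. Define $\beta:\mathcal Y\to\mathbb R^3$ by

$$\beta_i(y)=\tfrac12\operatorname{tr}\big(S_iV^\dagger L(y)V\big).$$

A continuous map $\gamma$ from a closed oriented surface into $\mathcal Y$ is *winding* if $\beta\circ\gamma$ never vanishes and its normalization has nonzero degree as a map to the unit sphere.

**Corollary I:** If $m\le5$ and Case 2 occurs, then

$$v_1=\min\Big\{\bar v,\ \inf_{\gamma\text{ winding}}\ \max_{x}\lambda_2\big(L(\gamma(x))\big)\Big\}.\tag{4}$$

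*Proof:* See Appendix F.

Formula (4) applies both to Case 3.2 of [1] and to the joint constraints (1).

Only the two leading eigenvalues enter (3), whatever the value of $r$. This leads to the following reduction, in which $H(a)=a_0R+\sum_{i\ge1}a_iB_i$.

---

**Algorithm 1: Subspace Reduction**

**Input:** $R$, $B_i$, $\mathcal Q$, $r$, and $\zeta\in(0,1]$.

1. Choose a $\zeta$-net $\mathcal N$ of $\{a\in\mathbb R^m:\|a\|_1=1\}$ in the $\ell_1$ distance.
2. For each $a\in\mathcal N$, compute orthonormal eigenvectors for the two largest eigenvalues of $H(a)$.
3. Let $T$ be the span of all these vectors.
4. Solve $\mathrm{QP}_r$ globally under the restriction $\operatorname{range}C\subseteq T$.

**Output:** an optimal solution of the restricted problem, if that problem is feasible.

---

## IV. PERFORMANCE ANALYSIS

### A. An Instance With Joint Accuracy Constraints

Take $N=2$ and at least two spatial channels. The matrix $[P\ \,P_s]$ has full column rank, so its Gram matrix with respect to $M$ can be any positive definite matrix. Choose

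$$R=2I-S_2-S_3,\qquad R_s=I,\qquad P^\dagger MP_s=j\tfrac{\sqrt3}{2}Re_2e_1^T .$$

This is admissible, because $R\succ0$ and the Schur complement of $R$ is $I-\frac34e_1e_1^T\succ0$. Since $P_t=j2\pi Pe_2e_2^T$, we obtain

$$R_t=2\pi^2(I+S_3),\qquad R_{ts}=\tfrac{\sqrt3}{2}\pi S_1 .$$

Let $c_0=(1,j)^T/\sqrt2$, $\delta_t=2\pi^2$, and $\delta_s=\delta_\epsilon=1/2$.

Put $n_i=\operatorname{tr}(S_iC)$. Then $\|n\|\le1$, with equality exactly when $C$ has rank one. The objective is $2-n_2-n_3$, and the constraints reduce to

$$n_2\ge0,\qquad n_3\ge\tfrac38n_1^2 .$$

Hence $\bar v=2$, attained at $\bar C=I/2$. The code with $n=(\sqrt8/3,\,0,\,1/3)$ is feasible and has value $5/3$.

A sphere of multipliers proves that this code is optimal. For $\|\beta\|=3/5$, define $\xi\in\mathbb R^2$ by

$$\xi_1>0,\qquad 2\pi^2\xi_1^2=1+\beta_3,\qquad\sqrt3\,\pi\xi_1\xi_2=\beta_1 .$$

Add the valid inequality $\xi^T(J-\delta_te_1e_1^T)\xi\ge0$ to $2(1+\beta_2)$ times the similarity constraint. The resulting Lagrangian is

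$$L=\Big(2+\frac{2\beta_1^2}{3(1+\beta_3)}\Big)I+\sum_{i=1}^3\beta_iS_i .$$

This family is winding. Since $\beta_1^2\le\frac9{25}-\beta_3^2\le\frac25(1+\beta_3)$, it satisfies

$$\lambda_2(L)\le2+\tfrac4{15}-\tfrac35=\tfrac53 .$$

Thus $v_1=d_1=5/3$, whereas the relaxation gives $2$.

### B. Accuracy of the Subspace Reduction

A feasible point $C$ has *margin* $\mu$ if $\mathcal B(C)+e\in\mathcal Q$ whenever $\|e\|_\infty\le\mu$.

**Theorem III:** Let $m\le r(r+4)$, and let $R$ and all $B_i$ have spectral norm at most one. If $C$ is feasible for $\mathrm{QP}_r$ with margin $4\zeta$, then Algorithm 1 returns a feasible point of $\mathrm{QP}_r$ with value at least $\operatorname{tr}(RC)-4\zeta$.

*Proof:* See Appendix G.

For fixed $m$, the net can be taken to have $O(\zeta^{1-m})$ points. Steps 1–3 then cost $O(\zeta^{1-m}N^3)$ operations, counting an exact eigendecomposition as $O(N^3)$. The dimension in Step 4 is at most $2|\mathcal N|$, independently of $N$. That step is still nonconvex and the constants are large, so we make no claim of practical efficiency.

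## V. CONCLUSION

We have given a second-eigenvalue dual for the design of $r$ codes. When the relaxation is feasible, the dual is exact for up to $r(r+4)$ constraints, which is $2r$ more than the SDP guarantees, and it can fail with one more. For one code, it determines the optimal STAP performance under joint accuracy and similarity constraints.

Two questions remain open. One is how to optimize efficiently over the surfaces in (4). The other is to determine the corresponding thresholds for duals built from the third and later eigenvalues.

## APPENDIX

### A. Proof of Lemma I

Let $\mathcal G$ be the set of pairs $(g_0,g)=(\operatorname{tr}(RC),\mathcal B(C))$, where $C\succeq0$ has unit trace and range in $F$. This compact convex set is disjoint from the nonempty closed convex set $[t,\infty)\times\mathcal Q$.

Strict separation gives $a\ge0$ and $u\in\mathbb R^{m-1}$ such that $\sigma=\inf_{b\in\mathcal Q}u^Tb$ is finite and

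$$a(g_0-t)+u^Tg-\sigma<0\quad\text{on }\mathcal G .$$

By compactness, the inequality survives a small increase of $a$, so we may assume $a>0$. Then $y=(-\sigma,u)/a$ belongs to $\mathcal Y$ and satisfies $\lambda_1(L(y)|_F)<t$.

The last assertion follows from (2) and the case $F=\mathbb C^N$, $t>\bar v$. ∎

### B. Proof of Lemma II

1) Shrinking the $K$-component deforms $\mathbb P\setminus\mathbb P(K)$ onto $\mathbb P(K^\perp)$, whose real dimension is at most $2r-2$. Hence $h^r$ vanishes on $\mathbb P\setminus\mathbb P(K)$, which contains the image of $\Sigma$.

2) If the maps have unit representatives $z$ and $w$, use $[(1-\tau)z+\tau ww^\dagger z]$ for $0\le\tau\le1$. This line does not depend on the representatives. The vector is nonzero because its inner product with $w$ is $w^\dagger z\ne0$.

3) We have $\lambda_1(L(y))\ge\operatorname{tr}(L(y)C)>\lambda_2(L(y))$, so $y\in\mathcal Y^\circ$. If $Cw(y)=0$, the range of $C$ would lie in $w(y)^\perp$, giving $\operatorname{tr}(L(y)C)\le\lambda_2(L(y))$. ∎

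### C. Proof of Lemma III

The sets $\mathcal S_\rho$ are compact, so $\mathcal Z_\rho=\mathcal S_\rho\setminus\mathcal S_{\rho-1}$ is locally compact. Consider the continuous map

$$C\mapsto(\operatorname{range}C,\ \mathcal B(C))$$

from $\mathcal Z_\rho$ to the product of a Grassmannian and $\mathbb R^{m-1}$.

A nonempty fiber, over $(F,b)$, has the form $G\cap\{\operatorname{tr}(RC)\ge t\}$. Here $G$ consists of the positive semidefinite matrices with range exactly $F$ that satisfy the $m$ equations $\operatorname{tr}C=1$ and $\mathcal B(C)=b$. The set $G$ is bounded, convex, and relatively open, and its dimension is $\nu\ge\rho^2-m$.

There are two possibilities.

- If the inequality holds throughout $G$, the fiber is homeomorphic to $\mathbb R^\nu$. Its compactly supported cohomology is concentrated in degree $\nu$.
- Otherwise, the hyperplane $\operatorname{tr}(RC)=t$ cuts $G$. Radial rescaling about a point of the cut identifies the fiber with a closed half-space, whose compactly supported cohomology is zero.

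Proposition II.2 therefore gives

$$H_c^k(\mathcal Z_\rho)=0\qquad\text{for }k<\rho^2-m .$$

Now let $1\le k\le(s+1)^2-m-2$. For every $\rho\ge s+1$ we have $k+1<\rho^2-m$. By Proposition II.1, the restriction $H^k(\mathcal S_\rho)\to H^k(\mathcal S_{\rho-1})$ is onto. Hence $H^k(\mathcal S_s)$ is a quotient of $H^k(\mathcal S)$, which vanishes because $\mathcal S$ is compact and convex. ∎

### D. Proof of Theorem I

Let $C$ be feasible for $\mathrm{QP}_r$, and let $\Sigma$ be twisted. By Lemma II.1 with $K=\ker C$, some $y\in|\Sigma|$ has $Cw(y)=0$. Then (2) and Lemma II.3 give

$$\operatorname{tr}(RC)\le\operatorname{tr}(L(y)C)\le\lambda_2(L(y)).$$

Since also $v_r\le\bar v$, we obtain $v_r\le d_r\le\bar v$.

Now assume $m\le r(r+4)=(r+2)^2-4$. If $v_r=\bar v$, there is nothing left to prove. Otherwise, fix any $t$ with $v_r<t\le\bar v$. It suffices to construct a twisted cycle on which $\lambda_2(L(y))<t$.

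With the notation of Lemma III, $\mathcal S\ne\emptyset$ and $\mathcal S_r=\emptyset$. In particular, $n:=N-1-r\ge0$. Define the compact set

$$\widetilde{\mathcal E}=\{(C,[x])\in\mathcal S\times\mathbb P:\ Cx=0\}.$$

Let $\mathcal E$ be its projection to $\mathbb P$, and let $\mathcal U=\mathbb P\setminus\mathcal E$, an open set.

*Step 1: $H^{2n}(\mathcal E)=0$.* The fibers of $\widetilde{\mathcal E}\to\mathcal E$ are nonempty and convex. By Proposition II.3, it is enough to prove $H^{2n}(\widetilde{\mathcal E})=0$.

Apply Proposition II.2 to the projection $\widetilde{\mathcal E}\to\mathcal S$. The fiber over $C$ is $\mathbb P(\ker C)$, which has no cohomology in odd degrees. In degree $2l$, its cohomology is spanned by $h^l$ and is nonzero exactly when $C\in\mathcal S_{N-1-l}$.

The global section $h^l$ thus identifies $\mathcal H^{2l}$ with the constant sheaf on the closed set $\mathcal S_{N-1-l}$, extended by zero. Taking $l=n-i$, we find that the terms of total degree $2n$ in the spectral sequence are

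$$H^{2i}(\mathcal S_{r+i}),\qquad i=0,\dots,n .$$

The term with $i=0$ vanishes because $\mathcal S_r=\emptyset$. For $i\ge1$,

$$(r+i+1)^2-m-2\ \ge\ (r+i+1)^2-(r+2)^2+2\ =\ (i-1)(2r+i+3)+2\ \ge\ 2i .$$

The remaining terms therefore vanish by Lemma III.

*Step 2: $h^r$ is nonzero on $\mathcal U$.* We use the classical cup-product argument of Lusternik–Schnirelmann theory. By Step 1 and Proposition II.1, $h^n$ vanishes on an open set $\mathcal O\supseteq\mathcal E$. It therefore lifts to $H^{2n}(\mathbb P,\mathcal O)$.

If $h^r$ vanished on $\mathcal U$, it would lift to $H^{2r}(\mathbb P,\mathcal U)$. The product of the two lifts would lie in

$$H^{2N-2}(\mathbb P,\mathcal O\cup\mathcal U)=0,$$

contradicting $h^{N-1}\ne0$.

Since $\mathcal U$ is a manifold and the coefficients are rational, there is an integer $2r$-cycle $\Gamma$ in $\mathcal U$ with $\langle h^r,\Gamma\rangle\ne0$.

*Step 3: passage to multipliers.* If $[x]\in\mathcal U$, no element of $\mathcal S$ has range in $x^\perp$. Lemma I gives $y\in\mathcal Y$ with

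$$\lambda_1\big(L(y)|_{x^\perp}\big)<t.\tag{5}$$

Condition (5) is open in $[x]$ and convex in $y$. A partition of unity therefore yields a continuous map $\eta:\mathcal U\to\mathcal Y$ such that (5) holds with $y=\eta([x])$.

For this $y$, the Courant–Fischer theorem and (2) give

$$\lambda_2(L(y))<t\le\bar v\le\lambda_1(L(y)).$$

Thus $y\in\mathcal Y^\circ$, and (5) shows that $w(y)\notin x^\perp$. By Lemma II.2, the map $[w]\circ\eta$ is homotopic to the inclusion $\mathcal U\subseteq\mathbb P$.

The cycle $\Sigma=\eta_*\Gamma$ consequently has $\deg\Sigma=\langle h^r,\Gamma\rangle\ne0$, and $\lambda_2(L(y))<t$ on its support. Hence $d_r<t$. Letting $t$ decrease to $v_r$ completes the proof, also when $v_r=-\infty$. ∎

### E. Proof of Theorem II

Let $N=r+2$, and consider the four-dimensional real space

$$\mathcal V=\left\{\begin{pmatrix}Y&0\\0&(\operatorname{tr}Y)I_r\end{pmatrix}:\ Y\text{ Hermitian of order }2\right\}.$$

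Its orthogonal complement among the Hermitian matrices has dimension $(r+2)^2-4=r(r+4)$. Since $e_1e_1^T\notin\mathcal V$, the complement has a basis $B_1,\dots,B_{r(r+4)}$ with $e_1^TB_ie_1>0$ for all $i$.

Take $\mathcal Q$ to be the nonnegative orthant, so that $e_1$ is strictly feasible. Put $R=\kappa I-\sum_iB_i$, with $\kappa$ large enough that $R\succ0$.

Every feasible point of RP has value at most $\kappa$. Equality holds exactly for the unit-trace positive semidefinite matrices in $\mathcal V$. These exist, and all have rank at least $r+1$. By compactness, $v_r<\kappa=\bar v$.

Let $\Sigma$ be a cycle in $\mathcal Y^\circ$ on which $\lambda_2(L(y))<\kappa$. Suppose that $w(y)\in K:=\operatorname{span}(e_1,e_2)$ for some $y\in|\Sigma|$. A suitable rank-one block $Y$ then gives an optimal $C\in\mathcal V$ with $Cw(y)=0$. But (2) gives $\operatorname{tr}(L(y)C)\ge\kappa$, contradicting Lemma II.3.

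Hence $w(y)$ avoids $K$, which has codimension $r$. Lemma II.1 gives $\deg\Sigma=0$. No twisted cycle improves on $\kappa$, so $d_r=\kappa$. ∎

### F. Proof of Corollary I

Every integer 2-cycle is represented by a map from a closed oriented surface with the same image [17, Sec. 2.1]. Only cycles on which $\lambda_2(L(y))<\bar v$ affect (3) or (4), so consider one of these.

Put $A=V^\dagger L(y)V$. By (2) and eigenvalue interlacing,

$$\lambda_1(A)\ge\operatorname{tr}(L(y)\bar C)\ge\bar v>\lambda_2(L(y))\ge\lambda_2(A).$$

Thus $y\in\mathcal Y^\circ$. Also $\beta(y)\ne0$, because the eigenvalues of $A$ differ by $2\|\beta(y)\|$.

Let $z$ be a unit dominant eigenvector of $A$. Lemma II.3, applied to $Vzz^\dagger V^\dagger$, shows that $Vz$ is not orthogonal to $w(y)$. By Lemma II.2, the maps $[Vz]$ and $[w]$ are homotopic on the cycle. Finally,

$$zz^\dagger=\tfrac12\Big(I+\sum_i\frac{\beta_i}{\|\beta\|}S_i\Big),$$

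and this formula identifies the unit sphere homeomorphically with $\mathbb P(\mathbb C^2)$. The Chern number therefore equals, up to sign, the degree of $\beta/\|\beta\|$. Theorem I now gives (4). ∎

### G. Proof of Theorem III

At a point of $\mathcal N$, compression to $T$ preserves the two largest eigenvalues of $H(a)$. The eigenvalues of $H(a)$ and of $H(a)|_T$ are 1-Lipschitz in the $\ell_1$ distance.

Write $L(y)=y_0I+\kappa H(a)$, where $\kappa=1+\sum_{i\ge1}|y_i|$ and $\|a\|_1=1$. It follows that

$$\lambda_k(L(y)|_T)\ge\lambda_k(L(y))-2\zeta\kappa,\qquad k=1,2.\tag{6}$$

Put $t=\operatorname{tr}(RC)-4\zeta$. The margin assumption and (6) give, for every $y\in\mathcal Y$,

$$\operatorname{tr}(L(y)C)\ge t+4\zeta\kappa,\qquad\lambda_1(L(y)|_T)\ge t+2\zeta\kappa.\tag{7}$$

By Lemma I, the relaxation restricted to $T$ is feasible and has value at least $t$.

Suppose that $\mathrm{QP}_r$ restricted to $T$ had value below $t$. Theorem I would give a cycle $\Sigma$, twisted for the compressed problem, on which $\lambda_2(L(y)|_T)<t$. By (6), $\lambda_2(L(y))<t+2\zeta\kappa$ on $|\Sigma|$.

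Let $z\in T$ be a unit dominant eigenvector of $L(y)|_T$. By (7), Lemma II.3 applies both to $zz^\dagger$ and to $C$. Hence $|\Sigma|\subseteq\mathcal Y^\circ$, and throughout $|\Sigma|$ we have

$$z^\dagger w(y)\ne0,\qquad Cw(y)\ne0 .$$

By Lemma II.2, the first relation shows that $\Sigma$ is twisted for the original problem. By Lemma II.1, the second shows that it is not. This contradiction proves the theorem. ∎
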